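# Local Minima in Quantum State Learning without Haar Integration Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum neural network (QNN) that is learning an unknown state can get stuck even when its output already has high fidelity with the target. Zhang, Zhu, Jing and Wang made this precise: below a critical loss value, the current parameters form an approximate local minimum for all but an exponentially small fraction of targets. In this paper, we give a short elementary proof of their theorem. We write each observable in a basis that makes its diagonal constant on the unknown subspace. The diagonal part of its expectation value is then deterministic, and the remaining terms are orthogonal by phase symmetry. This gives one variance inequality that controls both the gradient and the Hessian. The theorem follows under its original hypotheses, with the Hessian term improved by a factor of at least two. The same argument covers local loss functions.

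## 1 Introduction

Quantum neural networks are parameterized circuits trained with feedback from measurements. One of their basic tasks is to reproduce a target state. Their best-known obstacle is the barren plateau [2], which arises when a deep circuit is initialized at random, so it is natural to hope that a good initial guess restores trainability.

Zhang, Zhu, Jing and Wang [1] showed that a good guess alone does not suffice. Suppose that an $N$-qubit target is known only through its overlap with the current output, and that the loss is below $1-2^{-N}$. For a circuit with $M$ parameters and bounded generators, they proved that the current point fails to be a local minimum, up to precision $\epsilon$, with probability $\mathcal O(2^{-N}M^2/\epsilon^2)$. Their proof develops a calculus of subspace Haar integrals from the moment formulas of the unitary group, and then evaluates the variances of the first and second derivatives separately.

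In this work, we replace those calculations by a choice of basis. Our contributions are as follows.

- We bound the variance of every traceless observable in the unknown target (Lemma 1). The proof uses only the spectral theorem, symmetry and the Cauchy–Schwarz inequality.
- We deduce the main theorem of [1] at full strength, with a smaller constant (Theorem 2). Appendices A and B contain the whole proof, which assumes no result of [1] and no Haar moment formula.
- The same argument gives pointwise concentration of the landscape (Proposition 3) and the theorem for local loss functions (Appendix C).

### 1.1 Related works

The ensemble, the theorem and the strategy of bounding the failure probability by second moments of derivatives are due to [1]. That paper contains the only earlier proof we know. Later studies treat related questions, including guarantees for warm starts [3, 4] and local minima of matrix product states [5]. The usual Haar integration tools are reviewed in [6]. They would also yield Lemma 1, and our contribution is a direct argument that dispenses with them.

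Both ingredients of that argument are classical. Phase averaging is standard in stochastic trace estimation, where the variance for a random phase vector is the squared norm of the off-diagonal part of the matrix [7, 8]. There one seeks a basis that makes this part small, whereas we move all the fluctuation into it. That a matrix has constant diagonal in some orthonormal basis is usually attributed to Parker [9]; see also [10, Section 2.2]. We use the familiar Fourier construction for Hermitian matrices. Unbiased bases also appear in trace estimation in [11].

## 2 Basics and notations

The Hilbert space of $N$ qubits has dimension $d=2^N$. We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix, and $\|\cdot\|_\infty$ for the operator norm. The relation $X\succ Y$ means that $X-Y$ is positive definite, and $\partial_\mu$ stands for $\partial/\partial\theta_\mu$.

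### 2.1 Quantum neural networks

A QNN with fixed unitaries $W_\mu$ and Hermitian generators $\Omega_\mu$ outputs
$$
|\psi(\boldsymbol\theta)\rangle=e^{-i\Omega_M\theta_M}W_M\cdots e^{-i\Omega_1\theta_1}W_1|0\rangle^{\otimes N},
\qquad \varrho=|\psi\rangle\langle\psi| .
$$
Put $\omega_\mu=\|\Omega_\mu\|_\infty$ and $\boldsymbol\omega=(\omega_1,\dots,\omega_M)$. For a target $|\phi\rangle$, the fidelity loss is
$$
\mathcal L(\boldsymbol\theta)=1-\langle\phi|\varrho(\boldsymbol\theta)|\phi\rangle ,
$$
and its Hessian is $H_{\mathcal L}$. The quantum Fisher information (QFI) matrix, normalized as in [1], is
$$
\mathcal F_{\mu\nu}=2\operatorname{Re}\big[\langle\partial_\mu\psi|\partial_\nu\psi\rangle-\langle\partial_\mu\psi|\psi\rangle\langle\psi|\partial_\nu\psi\rangle\big]. \tag{1}
$$

## 3 Statistical characterization by symmetry

We recall the ensemble in Section 3.1, present the theorem in Section 3.2, and consider the rest of the landscape in Section 3.3.

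### 3.1 Ensemble of target states

Fix a parameter point $\boldsymbol\theta^*$, and mark quantities evaluated there with a star. Let $\mathcal H^\perp$ be the orthogonal complement of $|\psi^*\rangle$. For an overlap $p\in[0,1]$, the ensemble $\mathbb T$ of [1] consists of the states
$$
|\phi\rangle=p|\psi^*\rangle+\sqrt{1-p^2}\,|\psi^\perp\rangle ,
$$
where $|\psi^\perp\rangle$ is a uniformly random unit vector in $\mathcal H^\perp$. Thus $\mathcal L^*=1-p^2$, and $\mathbb T$ is invariant under every unitary that fixes $|\psi^*\rangle$. Define
$$
r=\frac{1-p^2}{d-1},\qquad
\kappa=p^2-r=\frac{dp^2-1}{d-1},\qquad
f_1=p^2r=\frac{p^2(1-p^2)}{d-1}.
$$
The threshold condition $\mathcal L^*<1-1/d$ says exactly that $r<p^2$. In words, the learnt direction carries more weight than an average unknown direction.

### 3.2 Local minima from one variance inequality

Following [1], for a precision $\epsilon=(\epsilon_1,\epsilon_2)$ with nonnegative entries, let $\operatorname{LocalMin}(\boldsymbol\theta^*,\epsilon)$ be the event
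$$
|\partial_\mu\mathcal L^*|\le\epsilon_1\ \text{ for all }\mu,
\qquad\text{and}\qquad H^*_{\mathcal L}\succ-\epsilon_2I .
$$
Since $\operatorname{tr}\varrho=1$, every derivative of the loss has the form $\langle\phi|A|\phi\rangle$ with $A$ traceless and Hermitian. One lemma therefore handles all of them.

**Lemma 1.** *If $\mathcal L^*<1-1/d$, then every fixed traceless Hermitian operator $A$ satisfies*
$$
\mathbb E_{\mathbb T}\langle\phi|A|\phi\rangle=\kappa\,\langle\psi^*|A|\psi^*\rangle,
\qquad
\operatorname{Var}_{\mathbb T}\langle\phi|A|\phi\rangle\le f_1\|A\|_2^2 .
$$

The factor $f_1$ is exponentially small in $N$, while the derivatives of a pure state have Hilbert–Schmidt norms bounded in terms of the generator norms alone. This leads to the main result.

**Theorem 2.** *If $\mathcal L^*<1-1/d$, then*
$$
\Pr_{\mathbb T}\big[\neg\operatorname{LocalMin}(\boldsymbol\theta^*,\epsilon)\big]
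\le\frac{2f_1\|\boldsymbol\omega\|_2^2}{\epsilon_1^2}
+\frac{16f_1\|\boldsymbol\omega\|_2^4}{(\kappa e^*+\epsilon_2)^2}, \tag{2}
$$
*where $e^*$ is the smallest eigenvalue of $\mathcal F^*$. The bound is read as vacuous if a denominator vanishes.*

Theorem 2 of [1] is the same statement with $16f_1$ replaced by
$$
f_2=\frac{32(1-p^2)}{d-1}\Big[p^2+\frac{2(1-p^2)}{d}\Big]\ \ge\ 32f_1 .
$$
Hence (2) implies it for every circuit, dimension, admissible overlap and precision.

We outline the proof here and give it in full in Appendix B. Choose a basis of $\mathcal H^\perp$ in which $A$ has constant diagonal. Because $|\psi^\perp\rangle$ is normalized, the diagonal part of $\langle\phi|A|\phi\rangle$ is the same for every target. The off-diagonal terms carry distinct random phases, so their variances add, and Lemma 1 follows. The lemma places the gradient near $0$ and the Hessian near $\kappa\mathcal F^*$ in mean square. One application of Markov's inequality then gives (2).

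**Role of the threshold.** In [1], the condition $r<p^2$ makes the mean Hessian positive semidefinite. We use it a second time. It makes the variance weight inside $\mathcal H^\perp$, which is at most $r^2$, no larger than the weight $p^2r$ between $|\psi^*\rangle$ and $\mathcal H^\perp$. This is why the single constant $f_1$ suffices, and why the blocks of $\partial_\mu\partial_\nu\varrho$ on $\mathcal H^\perp$ never have to be computed.

### 3.3 Concentration away from the current point

Lemma 1 also applies to differences of the loss.

**Proposition 3.** *Let $g=1-|\langle\psi^*|\psi(\boldsymbol\theta)\rangle|^2$. If $\mathcal L^*<1-1/d$, then*
$$
\mathbb E_{\mathbb T}\,\mathcal L(\boldsymbol\theta)=\mathcal L^*+\kappa g,
\qquad
\operatorname{Var}_{\mathbb T}\mathcal L(\boldsymbol\theta)\le2f_1g .
$$

The mean agrees with [1, Proposition 3]. The exact variance printed there can exceed our bound, because its term $4p^2$ should read $2p^2$. For example, when $d=2$ and $g=1$, the loss equals $p^2$ for every target, but the printed variance is $2p^2(1-p^2)$. The main theorem of [1] does not depend on that formula.

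## 4 Conclusion and outlook

We have derived the no-go theorem of [1] from one inequality, whose proof consists of flattening a diagonal and averaging over phases. The argument needs invariance under phases and permutations in a basis adapted to each observable. Targets with prior structure, such as low entanglement, generally lack this symmetry. It would be interesting to determine which structured ensembles keep enough of it to force local minima.

---

# Appendix

## A Preliminaries

We record some standard consequences of the product rule. We have $\partial_\mu\varrho=|\partial_\mu\psi\rangle\langle\psi|+|\psi\rangle\langle\partial_\mu\psi|$ and $\langle\psi|\partial_\mu\psi\rangle=-\langle\partial_\mu\psi|\psi\rangle$. Multiplying out gives $\operatorname{tr}(\partial_\mu\varrho\,\partial_\nu\varrho)=\mathcal F_{\mu\nu}$. So $\mathcal F$ is a Gram matrix and $e^*\ge0$. Differentiating $\operatorname{tr}\varrho^2=1$ once and twice gives
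$$
\langle\psi|\partial_\mu\varrho|\psi\rangle=0,
\qquad
\langle\psi|\partial_\mu\partial_\nu\varrho|\psi\rangle=-\mathcal F_{\mu\nu}. \tag{S1}
$$

Each derivative $\partial_\mu$ inserts $-i\Omega_\mu$ into a product of unitaries. Hence $\|\partial_\mu\psi\|_2\le\omega_\mu$ and $\|\partial_\mu\partial_\nu\psi\|_2\le\omega_\mu\omega_\nu$. The operator $\partial_\mu\partial_\nu\varrho$ is thus a sum of four outer products, each of Hilbert–Schmidt norm at most $\omega_\mu\omega_\nu$. Together with (1), this gives
$$
\|\partial_\mu\varrho\|_2^2=\mathcal F_{\mu\mu}\le2\omega_\mu^2,
\qquad
\|\partial_\mu\partial_\nu\varrho\|_2^2\le16\,\omega_\mu^2\omega_\nu^2 . \tag{S2}
$$

## B Detailed proofs

**Proof of Lemma 1.** Put $n=d-1$. Let $|u_1\rangle,\dots,|u_n\rangle$ be an orthonormal eigenbasis of the compression of $A$ to $\mathcal H^\perp$. We work in the orthonormal basis
$$
|v_0\rangle=|\psi^*\rangle,
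\qquad
|v_j\rangle=\frac1{\sqrt n}\sum_{k=1}^ne^{2\pi ijk/n}|u_k\rangle\quad(1\le j\le n).
$$
For $j\ge1$, the entry $A_{jj}$ is the average eigenvalue of the compression. This equals $-A_{00}/n$, because $\operatorname{tr}A=0$. The coordinates $c_j=\langle v_j|\phi\rangle$ satisfy $c_0=p$ and $\sum_{j\ge1}|c_j|^2=nr$. Hence, for every target,
$$
\langle\phi|A|\phi\rangle=(p^2-r)A_{00}+\sum_{j\ne k}A_{jk}\,\bar c_jc_k .
$$

The law of the target is unchanged if each $c_j$ is replaced by $z_jc_j$, where $z_0=1$ and $z_1,\dots,z_n$ are uniform phases, independent of each other and of the target. The monomials $\bar z_jz_k$ with $j\ne k$ are distinct and nonconstant, so they have mean zero and are orthonormal. The mean of $\langle\phi|A|\phi\rangle$ is therefore $\kappa A_{00}$, and its variance is
$$
\sum_{j\ne k}|A_{jk}|^2\,\mathbb E|c_jc_k|^2 .
$$

It remains to bound each weight $\mathbb E|c_jc_k|^2$ by $f_1=p^2r$. The coordinates $c_1,\dots,c_n$ are exchangeable, so each has $\mathbb E|c_j|^2=r$, and every weight with an index $0$ equals $p^2r$. The other $n(n-1)$ weights, if there are any, are equal to one another. By Cauchy–Schwarz, their sum is
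$$
(nr)^2-\mathbb E\sum_{j\ge1}|c_j|^4\ \le\ (nr)^2-nr^2=n(n-1)r^2 .
$$
Each is thus at most $r^2\le p^2r$. ∎

**Proof of Theorem 2.** Apply Lemma 1 to $A=-\partial_\mu\varrho^*$ and to $A=-\partial_\mu\partial_\nu\varrho^*$. By (S1), the gradient has mean $0$ and the Hessian has mean $\kappa\mathcal F^*$. Summing the variances of their entries and using (S2), we get
$$
\mathbb E\|\nabla\mathcal L^*\|_2^2\le2f_1\|\boldsymbol\omega\|_2^2,
\qquad
\mathbb E\|H^*_{\mathcal L}-\kappa\mathcal F^*\|_2^2\le16f_1\|\boldsymbol\omega\|_2^4 .
$$
So the right-hand side of (2) bounds the mean of
$$
Z=\frac{\|\nabla\mathcal L^*\|_2^2}{\epsilon_1^2}
+\frac{\|H^*_{\mathcal L}-\kappa\mathcal F^*\|_2^2}{(\kappa e^*+\epsilon_2)^2}.
$$

Suppose that $\operatorname{LocalMin}(\boldsymbol\theta^*,\epsilon)$ fails. Then either $|\partial_\mu\mathcal L^*|>\epsilon_1$ for some $\mu$, or $x^TH^*_{\mathcal L}x\le-\epsilon_2$ for some real unit vector $x$. In the second case, since $\kappa>0$,
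$$
\|H^*_{\mathcal L}-\kappa\mathcal F^*\|_2\ \ge\ x^T(\kappa\mathcal F^*-H^*_{\mathcal L})x\ \ge\ \kappa e^*+\epsilon_2 .
$$
In both cases $Z\ge1$. Markov's inequality $\Pr[Z\ge1]\le\mathbb EZ$ gives (2). ∎

**Proof of Proposition 3.** Apply Lemma 1 to $A=\varrho^*-\varrho(\boldsymbol\theta)$. For this operator, $\langle\phi|A|\phi\rangle=\mathcal L(\boldsymbol\theta)-\mathcal L^*$, $\langle\psi^*|A|\psi^*\rangle=g$ and $\|A\|_2^2=2g$. ∎

## C Extension to local loss functions

Let $H$ be a Hamiltonian, and let $V$ be Haar-random among the unitaries that fix $|\psi^*\rangle$. Appendix C of [1] considers the loss $\mathcal L(\boldsymbol\theta)=\operatorname{tr}(B\varrho(\boldsymbol\theta))$ with $B=V^\dagger HV$. Its value $\mathcal L^*=\langle\psi^*|H|\psi^*\rangle$ does not depend on $V$. For $d>2$, put
$$
\kappa_H=\frac{\operatorname{tr}H-d\mathcal L^*}{d-1},\qquad
a=\frac{\langle\psi^*|H^2|\psi^*\rangle-(\mathcal L^*)^2}{d-1},\qquad
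b=\frac{\|H\|_2^2}{(d-1)(d-2)} .
$$

**Theorem S1.** *If $\mathcal L^*<\operatorname{tr}H/d$, then*
$$
\Pr\big[\neg\operatorname{LocalMin}(\boldsymbol\theta^*,\epsilon)\big]
\le\frac{2a\|\boldsymbol\omega\|_2^2}{\epsilon_1^2}
+\frac{16\max(a,b)\|\boldsymbol\omega\|_2^4}{(\kappa_He^*+\epsilon_2)^2}.
$$

In place of $16\max(a,b)$, the corresponding theorem of [1] has $32\big(a+\frac{2\|H\|_2^2}{d(d-2)}\big)$. This is at least $32(a+b)$, so that theorem follows as well.

**Proof.** Let $A$ be traceless and Hermitian, and use the basis from the proof of Lemma 1. Since $B_{00}=\mathcal L^*$ and $\operatorname{tr}B=\operatorname{tr}H$,
$$
\operatorname{tr}(BA)=-\kappa_HA_{00}+\sum_{j\ne k}A_{jk}B_{kj}.
$$
The law of $B$ is invariant under conjugation by phases and permutations of $|v_1\rangle,\dots,|v_n\rangle$. Phase averaging gives the mean $-\kappa_HA_{00}$ and the variance $\sum_{j\ne k}|A_{jk}|^2\,\mathbb E|B_{kj}|^2$.

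Now $\sum_{k\ge1}|B_{k0}|^2=na$ and $\|B\|_2=\|H\|_2$. By permutation symmetry, the weights with an index $0$ equal $a$, and the others are at most $b$.

For $A=\partial_\mu\varrho^*$, all entries with $j,k\ge1$ vanish. By (S1) and (S2), $\partial_\mu\mathcal L^*$ therefore has mean $0$ and variance at most $2a\omega_\mu^2$. Taking $A=\partial_\mu\partial_\nu\varrho^*$ shows that $\partial_\mu\partial_\nu\mathcal L^*$ has mean $\kappa_H\mathcal F^*_{\mu\nu}$ and variance at most $16\max(a,b)\,\omega_\mu^2\omega_\nu^2$. Since $\kappa_H>0$, the Markov step in the proof of Theorem 2 applies with $\kappa_H$ in place of $\kappa$. ∎
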